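# Regret-Payment Tradeoffs in Deterministic Truthful Bandit Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pay-per-click auction has to learn the click rates of $k$ ads over $T$ rounds while charging payments that make honest bidding optimal. Known truthful mechanisms with regret of order $\sqrt T$ are randomized, and the best deterministic ones have regret of order $T^{2/3}$. Babaioff, Sharma and Slivkins asked whether a deterministic mechanism can reach optimal regret if truthfulness is required in expectation over the clicks. We show that it can. We construct a deterministic mechanism with regret $O(\sqrt{kT\log k})$ in which every click costs between zero and the bid. With larger payments, deterministic mechanisms attain the minimax rate $O(\sqrt{kT})$ and logarithmic gap-dependent regret. We also prove that the latter requires large payments, even for randomized mechanisms.

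## 1 Introduction

In a bandit auction, each of $k$ advertisers submits a bid per click. The platform then displays one ad in each of $T$ rounds and observes whether it was clicked. Without incentives this is a multi-armed bandit, with minimax regret $\Theta(\sqrt{kT})$ [3, 5]. With incentives a difficulty appears. A truthful payment depends on what the advertiser would have received at lower bids, and hence on clicks that were never observed.

Babaioff, Sharma and Slivkins [7] showed that a deterministic mechanism which is truthful for *every realization* of the clicks has regret $\Omega(T^{2/3})$, already for two advertisers. Devanur and Kakade [8] proved a similar bound for revenue. Randomization removes this barrier: Babaioff, Kleinberg and Slivkins [6] obtain regret $O(\sqrt{kT\log T})$ by occasionally resampling a bid and paying a large rebate (see also [19]). A recent monotone allocation rule [15] extends this approach to adversarial clicks, with regret $O(\sqrt{kT\log(2k)})$. The deterministic mechanism of [16] has a logarithmic bound, but for a modified regret that ignores small gaps.

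One may instead keep the mechanism deterministic and require truthfulness *in expectation over the clicks*, for all click rates. Suitable allocation rules exist, for example UCB [4, 6]. However, both known ways of supplying their payments [6, 7] toss coins. Whether a regret-optimal rule can be completed to a deterministic mechanism is one of the open questions in [7, Sec. 8]. To our knowledge, no deterministic mechanism with a rate better than $T^{2/3}$ was known.

Our analysis has a parallel in a different subject. Shekhovtsov [18, Props. 1–4] analyzed the Gumbel-Softmax gradient estimator for a binary variable written as a noisy threshold. At temperature $\tau$ its bias is $O(\tau)$. The estimate is negligible for most values of the noise, and has size $1/\tau$ with probability of order $\tau$. Its variance is therefore of order $\tau\cdot\tau^{-2}=1/\tau$.

A truthful price is also determined by a threshold, and the same accounting applies with samples in place of variance. Resolving the threshold to accuracy $\tau$ loses $O(\tau)$ welfare per round and takes about $\tau^{-2}$ displays of each competing ad. But to decide on which side of the threshold a noise variable falls, this accuracy is needed only with probability $O(\tau)$. The expected cost is about $1/\tau$ displays per ad. Moreover, the noise needs only about $1/\tau$ distinct values, and that much randomness can be read off the clicks.

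| Mechanism | Deterministic | Payments | Worst-case regret | Regret at gap $\Delta$ |
|---|---|---|---|---|
| [7, 8] | yes | $[0,\text{bid}]$ per click | $\tilde O(k^{1/3}T^{2/3})$ | polynomial in $T$ |
| [6] | no | large rebates | $O(\sqrt{kT\log T})$ | $O(k\log T/\Delta)$ |
| Theorem 1 | yes | $[0,\text{bid}]$ per click | $O(\sqrt{kT\log k})$ | see Theorem 4 |
| Corollary 1 | yes | unrestricted | $O(\sqrt{kT})$ | – |
| Theorem 3 | yes | $[-T^3,T^3]$ in total | $O(\sqrt{kT\log T})$ | $O(k\log T/\Delta)$ |

**Table 1.** Mechanisms that are exactly truthful in expectation. The first two also have truthfulness guarantees for each click realization.

**Contribution.** We answer the question of [7] affirmatively, in the three forms listed in Table 1. The first mechanism runs in polynomial time, never charges more than the bid and never pays a rebate. The second comes from a general reduction, which adds at most $8k$ to the regret of a deterministic monotone rule and gives the exact minimax rate. The third has logarithmic regret with payments of polynomial size. Finally, we show that with bounded payments the cost of order $k/\tau$ is unavoidable up to a logarithm, even on an instance with a constant gap.

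**Outline.** Section 2 fixes the model. Section 3 treats bounded prices, Section 4 larger payments, and Section 5 the lower bound. Section 6 summarizes the results and the remaining gaps. Appendices A to C contain the proofs for Sections 3 to 5.

## 2 Background

There are $k\ge2$ agents with bids $b\in[0,1]^k$, submitted before the first round, and unknown click rates $\mu\in[0,1]^k$. In round $t$ the mechanism displays ad $I_t$, which is clicked with probability $\mu_{I_t}$ independently of the past. The regret is
$$
R=T\max_j b_j\mu_j-\mathbb E\sum_{t=1}^T b_{I_t}\mu_{I_t}.
$$
The gap of agent $j$ is $\Delta_j=\max_l b_l\mu_l-b_j\mu_j$, and $\Delta$ denotes the smallest positive gap. A mechanism is *deterministic* if its displays and payments are functions of the bids and the observed clicks.

Let $c_i(b)$ be the expected number of clicks of agent $i$, and let $P_i$ be its total payment. We call a mechanism *truthful* if, for every $\mu$ and every $b_{-i}$, two conditions hold. An agent with value $v$ maximizes $v\,c_i-\mathbb E P_i$ by bidding $v$, and the expected payment at bid $0$ is $0$. These are truthfulness and normalization in expectation in the sense of [7]. By the characterization of Myerson [12] and Archer and Tardos [2], they hold if and only if, for every $\mu$, $c_i$ is nondecreasing in $b_i$ and
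$$
\mathbb E P_i=\mathcal M_i[c_i](b),\qquad \mathcal M_i[c](b):=b_i\,c(b)-\int_0^{b_i}c(u,b_{-i})\,du. \tag{1}
$$
The operator $\mathcal M_i$ is linear and vanishes on functions that do not depend on the bids. If $c$ is $\{0,1\}$-valued and nondecreasing in $b_i$, then $\mathcal M_i[c](b)$ is zero when $c(b)=0$. Otherwise it equals the *critical bid* $\inf\{u:c(u,b_{-i})=1\}$.

An allocation rule is *monotone* if, for all $i$, $\mu$ and $t\le T$, the expected number of clicks of $i$ in the first $t$ rounds is nondecreasing in $b_i$. This number equals $\mu_i\,\mathbb E N_{i,t}$, where $N_{i,t}$ counts the displays of ad $i$.

An *index rule* displays every ad once, and afterwards displays the ad with the largest index, with ties broken in a fixed order. The index of $j$ depends only on $b_j$ and the outcomes of ad $j$, and is nondecreasing in $b_j$. As observed in [6], such rules are monotone. In fact, $N_{i,t}$ is nondecreasing in $b_i$ when the sequence of outcomes of each ad is fixed.

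*Proof.* Compare the runs at two values of $b_i$. The other ads are displayed in the same relative order in both. So whenever the runs have displayed $i$ equally often, they are in the same state. If the lower bid then wins the round, so does the higher one. Hence the higher bid never falls behind. ∎

## 3 Bounded Prices

Fix a resolution $\tau=2^{-L}$ with $L\ge2$, and a prime $m\in[1/\tau,2/\tau]$. The mechanism below is simply cut off after round $T$.

### 3.1 Noise from the Clicks

First display every ad $m$ times, free of charge. This gives $k$ binary strings.

- If some string is not constant, take the first such string. Let the *seed* $z\in\{1,\dots,m\}$ be its lexicographic rank among its cyclic shifts, and continue as in Section 3.2.
- Otherwise let $y_j\in\{0,1\}$ be the value of string $j$. Give all remaining rounds to the first agent maximizing $b_jy_j$, and charge its critical bid per click.

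The seed is Dijkstra's roulette [9], an extension of von Neumann's fair coin [14]. It may fail to appear, but this is likely only when all click rates are close to $0$ or $1$. In that case there is little left to learn.

**Proposition 1.** *Given that a seed is produced, it is uniform and independent of the later clicks. The rounds allocated in the second case contribute at most $2\tau T$ to the regret.*

The proof is in Appendix A.

### 3.2 Allocation

Put
$$
w_\ell=2^{-\ell},\qquad f_\ell=4mw_\ell,\qquad n_\ell=\big\lceil 8\cdot4^\ell\ln(2k\,4^{L-\ell})\big\rceil .
$$
The remaining rounds are *owned* by the agents in cyclic order and divided into phases $0,\dots,L$. In phase $\ell<L$ every agent owns $n_\ell$ rounds. Phase $L$ lasts until the horizon.

Imagine that a *click table*, holding the outcome of every ad in every round, is drawn in advance. As in the NewCB rule of [6], each agent has nested intervals $[\underline\mu_{j,\ell},\overline\mu_{j,\ell}]$. The interval of level $0$ is $[0,1]$. The interval of level $\ell+1$ is the subinterval of length $w_{\ell+1}$ whose center is nearest to the mean outcome of ad $j$ in the rounds it owns in phase $\ell$. These intervals depend only on the table. The mechanism will observe only some of them.

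A round of phase $\ell$ with owner $j$ goes to the highest score, where
$$
\text{score of }j=\max\{b_j\overline\mu_{j,\ell},\ f_\ell/z\},\qquad \text{score of }l\ne j\ =\ b_l\underline\mu_{l,\ell}. \tag{2}
$$
Ties go to the owner, and then to the lowest-numbered agent.

Without the floor $f_\ell/z$, this is an elimination algorithm. If the best score is $\lambda$, the floor keeps all agents in play for a fraction of about $4w_\ell/\lambda$ of the seeds. These are the rare, expensive values of the noise.

**Proposition 2.** *Rule (2) can be executed from the observed clicks. For a uniform seed, the expected regret of a round in phase $\ell$ is at most $10w_\ell$.*

The proof is in Appendix A.

### 3.3 Prices

For a fixed table and seed, each round is an auction with a critical bid. Usually this bid cannot be computed, because the runner-up was eliminated long before. It suffices, however, to match its average over the seeds.

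**Proposition 3.** *Fix the bids, the click table, a round and an agent $i$. Let $Z$ be the set of seeds for which $i$ wins the round, and let $\theta(z)$ be its critical bid under seed $z$. There are prices $p(z)\in[0,b_i]$ with*
$$
\sum_{z\in Z}p(z)=\sum_{z\in Z}\theta(z),
$$
*such that $p(z)$ is computable in polynomial time from the clicks observed before this round in the run with seed $z$.*

The proof is in Appendix A. The poorly informed seeds pay toward a lower bound on the total, and the better informed seeds settle the balance. This is a finite version of the method of nested bounds for Bernoulli factories [11, 13]. Unbiased estimates of truthful payments go back to [1].

The mechanism charges $p(z)$ whenever the winner's ad is clicked.

**Theorem 1.** *The mechanism is deterministic and truthful, runs in polynomial time, and charges agent $i$ a price in $[0,b_i]$ for each click. For all $b$ and $\mu$,*
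$$
R\le 12\,\tau T+\frac{91\,k\ln(32k)}{\tau}. \tag{3}
$$
*A suitable $\tau$ gives $R=O(\sqrt{kT\log k})$.*

The proof is in Appendix A. For comparison, exploring to accuracy $\tau$ in every run costs about $\tau T+k/\tau^2$, which is the source of the rate $T^{2/3}$ in [7, 8].

## 4 Larger Payments

We now allow the realized payment to be negative or to exceed the bid. By (1), its expectation still lies between zero and the expected value of the clicks.

### 4.1 Arbitrary Monotone Rules

As noted in [7], the right side of (1) is a polynomial in $\mu$. There it is estimated by occasionally switching to random exploration. We replace this by a deterministic sequential sampling plan, in the tradition of [10].

The plan treats the ads in turn. It displays ad $j$ in pairs until the two outcomes of a pair agree, and then displays it once more.

**Proposition 4.** *The expected length of the plan is at most $5k$. Every polynomial in $\mu$ of total degree at most $D$ has an unbiased estimator that is a function of the outcomes of the plan and vanishes unless the plan ends within $D+3k$ rounds.*

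The proof is in Appendix B. Running the plan before a given rule yields a general reduction.

**Theorem 2.** *Let $T>3k$ and let $A$ be a deterministic monotone allocation rule. There is a deterministic truthful mechanism whose regret exceeds that of $A$ by at most $8k$ on every instance.*

The proof is in Appendix B. Consider the MOSS policy with rewards equal to the bid times the click. After $n$ displays with mean outcome $\hat\mu_{j,n}$, its index is $b_j\hat\mu_{j,n}+\sqrt{\max\{\ln(T/(kn)),0\}/n}$. It is thus an index rule, and its regret is at most $49\sqrt{kT}$ for all reward distributions on $[0,1]$ [3].

**Corollary 1.** *For $T>3k$ there is a deterministic truthful mechanism with regret at most $49\sqrt{kT}+8k$.*

This matches the bound $\Omega(\sqrt{kT})$ for randomized algorithms without incentive constraints [5]. We make no claim about the size of these payments or the time needed to compute them.

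### 4.2 Payments of Polynomial Size

Both can be controlled for a rule that uses only $O(T/k)$ outcomes of each ad. We collect all these outcomes with small probability and weight the result by the inverse of that probability, as in randomized debiasing [17]. The coins needed for this may take long to extract from a nearly deterministic ad. We therefore start extracting them only after the ad has shown two different outcomes, which is correspondingly unlikely.

**Theorem 3.** *For $T\ge8k$ there is a deterministic truthful mechanism that runs in polynomial time, always has $|P_i|\le T^3$, and has regret*
$$
O\big(\min\{\sqrt{kT\log T},\ k\log T/\Delta\}\big).
$$

The construction and proof are in Appendix B.

## 5 Necessity of the Tradeoff

The mechanism of Theorem 1 incurs a cost of order $k/\tau$ even when the best ad is obvious. This is due to the bound on the payments, and randomization does not remove it.

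**Theorem 4.** *Let $k\ge3$. Consider a truthful mechanism, possibly randomized, with $|P_1|\le BT$ always and regret at most $\tau T$ on every instance, where $\tau\in(0,1)$. Suppose that $\varepsilon:=\tau(5+\ln(1/\tau))\le1/32$. Then on the instance $b=(1,\dots,1)$, $\mu=(1,\frac12,\dots,\frac12)$,*
$$
R\ge\frac{k-1}{512\,B\,\varepsilon}.
$$

The proof is in Appendix C. The expected payment must approximate the second price, which has a kink where two runners-up tie. A bounded estimator that uses few samples has a smooth expectation, a principle familiar from Bernoulli factories [13].

Prices in $[0,b_i]$ give $B=1$. Any mechanism with such prices and worst-case regret $\tilde O(\sqrt{kT})$ therefore has regret $\tilde\Omega(\sqrt{kT})$ on this instance of gap $1/2$. Likewise, for fixed $k\ge3$, the regret bounds of Theorem 3 require payments of size $\tilde\Omega(T^{3/2})$.

## 6 Conclusion

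Deterministic mechanisms that are truthful in expectation can learn at the optimal rate.

- With prices between zero and the bid, regret $O(\sqrt{kT\log k})$ is attainable in polynomial time. Its two terms follow the same law in $\tau$ and $1/\tau$ as the bias and variance of a relaxed binary gradient.
- With unrestricted payments, any deterministic monotone rule can be made truthful at an additive cost of $8k$, so the minimax regret is $\Theta(\sqrt{kT})$.
- Logarithmic regret is attainable with payments of polynomial size. For $k\ge3$, no mechanism combines it with nearly optimal worst-case regret and bounded prices.

Two quantitative gaps remain. We do not know whether the factor $\sqrt{\log k}$ in Theorem 1 is needed. The payment size required for logarithmic regret lies between roughly $T^{3/2}$ and $T^3$.

# Appendix

## A Bounded Prices

**Proof of Proposition 1.** Since $m$ is prime, a nonconstant string has $m$ distinct cyclic shifts, and they are equally likely. Condition on which string is the first nonconstant one and on its set of shifts. Its rank is then uniform. It is a function of the first $km$ rounds, so it is independent of the rest of the table.

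In the second case, each round loses at most $2\max_j|\mu_j-y_j|\le2\sum_j|\mu_j-y_j|$. Let $E_j$ be the event that string $j$ is constant. Counting the strings with exactly one zero or exactly one one gives
$$
\mathbb E\big[\mathbf 1_{E_j}|\mu_j-y_j|\big]=\mu_j^m(1-\mu_j)+(1-\mu_j)^m\mu_j\le\frac{\mathbb P(E_j^c)}{m}.
$$
The strings are independent, so
$$
\mathbb E\Big[\mathbf 1_{\bigcap_lE_l}\sum_j|\mu_j-y_j|\Big]\le\frac1m\sum_j\mathbb P(\text{only string $j$ is nonconstant})\le\frac1m\le\tau.\qquad∎
$$

For the next two proofs, let $\lambda_\ell=\max_jb_j\underline\mu_{j,\ell}$, and call the lowest-numbered maximizer the *leader* of phase $\ell$. Call agent $j$ *active* in phase $\ell$ if
$$
\max\{b_j\overline\mu_{j,\ell},\ f_\ell/z\}\ge\lambda_\ell. \tag{4}
$$
Under rule (2), a round goes to its owner if the owner is active, and to the leader otherwise. The leader is active, and its identity does not depend on $z$.

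**Proof of Proposition 2.** *Execution.* The left side of (4) is nonincreasing in $\ell$ and the right side is nondecreasing. An inactive agent therefore stays inactive.

All intervals of level $0$ are known. An agent that is active in phase $\ell-1$ has received all its own rounds so far, so its interval of level $\ell$ is observed. Every other agent $j$ satisfies
$$
b_j\underline\mu_{j,\ell}\le b_j\overline\mu_{j,\ell-1}<\lambda_{\ell-1}\le\lambda_\ell
$$
and is not the leader. Thus $\lambda_\ell$, the leader and the active set can all be computed.

*Regret.* Say that phase $r<L$ *fails* if, for some $j$, the mean outcome used for the next interval differs from $\mu_j$ by more than $w_r/4$. By Hoeffding's inequality this has probability at most $2k\exp(-n_rw_r^2/8)\le4^{r-L}$. If all intervals of level $r$ contain the true rates and phase $r$ does not fail, then the same holds at level $r+1$.

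Fix a round of phase $\ell$. Let $\rho$ be the first failing phase before $\ell$, or $\rho=\ell$ if there is none. Then $\rho$ depends only on the table, and
$$
\mathbb E\,w_\rho\le w_\ell+\sum_{r<L}2^{-r}4^{r-L}\le w_\ell+\tau\le2w_\ell .
$$
Let $v^*=\max_jb_j\mu_j$. Both $\mu_j$ and the interval of level $\ell$ lie in the interval of level $\rho$. Hence $\lambda_\ell\ge v^*-w_\rho$, and a winner $j$ with $b_j\overline\mu_{j,\ell}\ge\lambda_\ell$ has gap at most $2w_\rho$.

Any other winner is an owner with $f_\ell/z\ge\lambda_\ell>0$. For a fixed table, this happens for a fraction at most $\min\{1,4w_\ell/\lambda_\ell\}$ of the seeds. The loss is then at most $v^*\le\lambda_\ell+w_\rho$, so this case contributes at most $4w_\ell+w_\rho$.

The expected regret of the round is therefore at most $4w_\ell+3\,\mathbb E\,w_\rho\le10w_\ell$. ∎

**Proof of Proposition 3.** Let the round belong to phase $\ell$ and have owner $j$. Write $\lambda=\lambda_\ell$, and assume $Z\neq\emptyset$.

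If $i$ is not the leader, then $i=j$ and the highest competing score is $\lambda$. So $\theta(z)=0$ when $f_\ell/z\ge\lambda$, and $\theta(z)=\lambda/\overline\mu_{i,\ell}$ otherwise. These quantities are observed, and we set $p(z)=\theta(z)$.

If $i$ is the leader and $\lambda=0$, then all agents are active. So $i=j$ and $\theta(z)=0$, and we set $p(z)=0$.

From now on, $i$ is the leader and $\lambda=b_i\underline\mu_{i,\ell}>0$.

*Step 1: the total depends on one unknown number.* Let $\gamma$ be the highest score of an agent other than $i$ when the floor is omitted from (2). Since $Z\ne\emptyset$, we have $\gamma\in[0,\lambda]$. Then $\sum_{z\in Z}\theta(z)=b_iS(\gamma)$, where
$$
\begin{aligned}
j\ne i:&\quad Z=\{z\le m:\ z>f_\ell/\lambda\}, & S(x)&=\frac1\lambda\sum_{z\in Z}\max\{x,f_\ell/z\},\\
j=i:&\quad Z=\{1,\dots,m\}, & S(x)&=\frac{x\cdot\#\{z\le m:\ xz>f_\ell\}}{b_i\overline\mu_{i,\ell}} .
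\end{aligned}
$$
Every run with a seed in $Z$ knows the set $Z$ and the function $S$, because it observes the leader's interval. The function $S$ is nondecreasing and maps $[0,\lambda]$ into $[0,|Z|]$. It also satisfies
$$
S(x')-S(x)\le\frac{m(x'-x)}{\lambda}+1\qquad(0\le x\le x'\le\lambda). \tag{5}
$$
For $j\neq i$ this is immediate. For $j=i$, the numerator of $S(x)$ lies between $(mx-f_\ell)_+$ and $(mx-f_\ell)_++x$, and the denominator is at least $\lambda$.

*Step 2: what each seed knows.* For $z\in Z$, let $r(z)$ be the least $r<\ell$ with $z>f_r/\lambda$, or $r(z)=\ell$ if there is none. In every phase $r<r(z)$ we have $f_r/z\ge\lambda\ge\lambda_r$, so all agents are active. The run with seed $z$ therefore observes all intervals up to level $r(z)$.

Put $J_z=\{\gamma\}$ if $r(z)=\ell$. Otherwise, with $r=r(z)$, put
$$
J_z=\Big[\max_{l\ne i}b_l\underline\mu_{l,r},\ \ \min\big\{\lambda,\ \max_{l\ne i}b_l\overline\mu_{l,r}\big\}\Big].
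$$
This interval contains $\gamma$ and has length at most $w_r$. Since $r(z)$ is nonincreasing, $J_z\subseteq J_{z'}$ for all $z'\ge z$, and the run with seed $z$ can compute all these $J_{z'}$.

Let $s(z)$ be the number of elements of $Z$ smaller than $z$. We claim that
$$
S(\max J_z)-S(\min J_z)\le s(z). \tag{6}
$$
This is trivial if $r(z)=\ell$. If $r=r(z)<\ell$, then $f_\ell\le f_r/2$ and $mw_r/\lambda\ge2$. Therefore
$$
s(z)\ge z-1-\frac{f_\ell}{\lambda}\ge\frac{f_r-f_\ell}{\lambda}-1\ge\frac{2mw_r}{\lambda}-1\ge\frac{mw_r}{\lambda}+1,
$$
and (6) follows from (5).

*Step 3: dividing the total.* Go down through $Z$ from $z=m$ and define
$$
Q(z)=\sum_{z'>z}q(z'),\qquad q(z)=\min\{1,\ S(\min J_z)-Q(z)\}.
$$
By Step 2, the run with seed $z$ can compute $q(z)$ in polynomial time. We show by downward induction that
$$
0\le S(x)-Q(z)\le s(z)+1\qquad\text{for all }x\in J_z. \tag{7}
$$
For $z=m$ this says that $0\le S(x)\le|Z|$.

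Assume (7) for $z$. Then $q(z)\in[0,1]$, and $S(x)-Q(z)-q(z)\ge0$ on $J_z$ because $S$ is nondecreasing. The same difference is at most $s(z)$: by (7) if $q(z)=1$, and by (6) otherwise. If $z-1\in Z$, then $J_{z-1}\subseteq J_z$ and $s(z-1)+1=s(z)$, so (7) holds for $z-1$.

At the smallest element of $Z$ we have $s(z)=0$. Taking $x=\gamma$ there gives $\sum_{z\in Z}q(z)=S(\gamma)$. The prices $p(z)=b_iq(z)$ have all the required properties. ∎

**Proof of Theorem 1.** The first $km$ rounds do not depend on the bids. They contribute zero to both sides of (1), and the probabilities of their outcomes do not depend on the bids.

If all strings are constant, the allocation is monotone and each click is charged the critical bid. So (1) holds conditionally on each such outcome.

Otherwise, condition on the rest of the click table. For each seed, raising $b_i$ cannot lower the score of $i$ and leaves the other scores unchanged. The indicator that $i$ wins a given round is thus nondecreasing in $b_i$. If the table holds a click for $i$ in this round, the round contributes $\frac1m\sum_{z\in Z}\theta(z)$ to the right side of (1) and $\frac1m\sum_{z\in Z}p(z)$ to the left side. These agree by Proposition 3. If there is no click, both contributions are zero. Summing over rounds and averaging over tables proves truthfulness.

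By Propositions 1 and 2,
$$
R\le km+2\tau T+10\tau T+10k\sum_{\ell<L}n_\ell w_\ell .
$$
We have $km\le2k/\tau$ and
$$
\sum_{\ell<L}n_\ell w_\ell\le\frac9\tau\sum_{d\ge1}2^{-d}\big(\ln(2k)+d\ln4\big)=\frac{9\ln(32k)}{\tau},
$$
which gives (3). Finally, take the largest admissible $\tau$ not exceeding $\sqrt{k\ln(32k)/T}$. If this square root is at most $1/4$, then $\tau$ is within a factor $2$ of it and (3) gives the stated rate. Otherwise the bound $R\le T$ suffices. ∎

## B Larger Payments

Throughout this appendix, $g_j=\mu_j(1-\mu_j)\le1/4$.

**Proof of Proposition 4.** Let $s_j$ be the number of unequal pairs of ad $j$. The plan displays this ad $2s_j+3$ times, and $\mathbb E s_j=2g_j/(1-2g_j)\le1$. This bounds the expected length.

The last three outcomes of ad $j$ are $111$, $110$, $001$ or $000$. Jointly with $s_j=s$, their probabilities are $(2g_j)^s$ times
$$
\mu_j^3,\qquad\mu_j^2(1-\mu_j),\qquad\mu_j(1-\mu_j)^2,\qquad(1-\mu_j)^3 .
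$$
With weights $(1,3,3,1)$ these four polynomials sum to $1$. With weights $(1,2,1,0)$ they sum to $\mu_j$. Hence each of
$$
e_{2s}(\mu_j)=(2g_j)^s,\qquad e_{2s+1}(\mu_j)=\mu_j(2g_j)^s
$$
has an unbiased estimator that vanishes unless $s_j=s$.

The polynomial $e_d$ has degree exactly $d$. So the products $\prod_je_{d_j}(\mu_j)$ with $\sum_jd_j\le D$ span all polynomials of total degree at most $D$. By independence, the product of the individual estimators is unbiased for such a product. It vanishes unless the plan has length $\sum_j(2\lfloor d_j/2\rfloor+3)\le D+3k$. Taking linear combinations completes the proof. ∎

**Proof of Theorem 2.** Put $D=T-3k$. Run the plan until it ends, at some time $\sigma$, or until the horizon is reached. If $\sigma<D$, run $A$ from scratch in rounds $\sigma+1,\dots,D$. Give all other rounds to agent $1$.

Let $c^A_{i,t}(b)$ be the expected number of clicks of $i$ in the first $t$ rounds of $A$. Up to a term that does not depend on the bids,
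$$
c_i(b)=\sum_{t<D}\mathbb P(\sigma=t)\,c^A_{i,D-t}(b).
$$
This is nondecreasing in $b_i$. As polynomials in $\mu$, the two factors have total degrees at most $t$ and $D-t$. The coefficients of the sum are linear combinations of its values at finitely many points $\mu$, so they are integrable in $b_i$. Hence, for each $b$, $\mathcal M_i[c_i](b)$ is a polynomial in $\mu$ of total degree at most $D$.

Charge agent $i$ the estimator of this polynomial from Proposition 4. It is zero whenever the plan has not ended by round $T$, so it is a function of the observed clicks. Thus (1) holds.

At most $\sigma+3k$ rounds are not allocated by $A$, and $\mathbb E\sigma\le5k$. Stopping $A$ early cannot increase its regret. ∎

**Proof of Theorem 3.** Put $K=\lfloor T/(8k)\rfloor$, $H=\lfloor T/4\rfloor$ and $h=\lceil\log_2T\rceil$.

*The base rule.* Let $A$ be the index rule in which ad $j$, after $n$ displays, has index $b_j\hat\mu_{j,n'}+\sqrt{2\ln T/n'}$. Here $n'=\min\{n,K\}$, and $\hat\mu_{j,n'}$ is the mean of the first $n'$ outcomes.

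By Hoeffding's inequality, with probability at least $1-1/T$ we have $|\hat\mu_{j,n}-\mu_j|\le\sqrt{2\ln T/n}$ for all $j$ and all $n\le K$. On this event, ad $j$ is displayed again only if $\Delta_j^2\le8\ln T/n'$. An ad with $\Delta_j^2>8\ln T/K$ is therefore displayed at most $1+8\ln T/\Delta_j^2$ times. Every other ad has gap at most $\min\{\sqrt{8\ln T/K},\ 8\ln T/(K\Delta)\}$. Since $8k\le T/K\le16k$, the rule $A$ satisfies the stated regret bound.

Let $X=(X_{j,n})$, with $1\le j\le k$ and $0\le n\le K$, be an array of independent outcomes. Simulate $A$ on the columns $1,\dots,K$, and for a given agent $i$ put
$$
\Pi_t(X)=X_{i,0}\cdot\mathcal M_i\big[N_{i,t}(\cdot\,;X)\big](b).
$$
By Section 2, $\Pi_t(X)\in[0,T]$ and $\mathbb E\,\Pi_t(X)=\mathcal M_i[c^A_{i,t}](b)$. As $b_i$ varies, the simulated run changes only where an index of $i$ crosses an index of another ad. There are at most $kK^2$ such points, so $\Pi_t(X)$ is computable in polynomial time.

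*A correction term.* Let $y,y'\in\{0,1\}^k$ hold two further independent outcomes of every ad. Let $\bar y$ be the array whose row $j$ is constantly $y_j$, and put $t_0=T-2k$.

Consider a triple $(y,y',X)$ with $y=y'$ and $X\ne\bar y$. Find the lexicographically first entry with $X_{j,n}\ne y_j$, and exchange it with $y'_j$. Call the resulting triple $\psi(y,y',X)$. This exchange permutes outcomes of a single ad, so it preserves the probability of the triple. Afterwards $y$ and $y'$ differ exactly at $j$, so each triple has at most $K+1$ preimages, one for each $n$. Define
$$
G(y,y',X)=\sum_{(y,y,X')\in\psi^{-1}(y,y',X)}\big(\Pi_{t_0}(X')-\Pi_{t_0}(\bar y)\big).
$$
Then $G$ is computable in polynomial time, $|G|\le(K+1)T$, and
$$
\mathbb E\big[\mathbf 1_{y\ne y'}\,G\big]=\mathbb E\big[\mathbf 1_{y=y'}\big(\Pi_{t_0}(X)-\Pi_{t_0}(\bar y)\big)\big]. \tag{8}
$$

*The mechanism.* Display every ad twice, obtaining $y$ and $y'$. If $y=y'$, run $A$ from scratch for the remaining $t_0$ rounds and charge $\Pi_{t_0}(\bar y)$.

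Otherwise take the first $j$ with $y_j\ne y_j'$. Display ad $j$ in pairs until the pair $01$ occurs, or $10$ has occurred $h$ times, or $H$ pairs have been used.

- If $01$ occurred, run $A$ from scratch in the remaining rounds and charge nothing.
- If not, perform an *audit*. Let $\kappa$ be the number of pairs $10$, and let $t_r$ be the number of rounds left after the $r$-th of them. Collect a fresh array $X$, give the remaining rounds to agent $1$, and charge
$$
2^\kappa\Big(G(y,y',X)+\sum_{r=1}^\kappa2^{-r}\,\Pi_{t_r}(X)\Big).
$$

The audit fits within the horizon, because $2k+2H+k(K+1)\le T$. The charge has absolute value at most $2T\cdot(K+2)T\le T^3$.

*Truthfulness.* Only the rounds of $A$ depend on the bids, and its starting time does not. So $c_i$ is nondecreasing in $b_i$, and (1) requires
$$
\mathbb E P_i=\sum_t\mathbb P(A\text{ starts with }t\text{ rounds left})\ \mathbb E\,\Pi_t(X). \tag{9}
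$$
Imagine that all $H$ pairs are drawn in advance. Condition on $y,y'$ with $y\ne y'$ and on the positions of the unequal pairs. Let $\kappa$ be the smaller of $h$ and the number of unequal pairs, and define $t_1,\dots,t_\kappa$ from their positions. In an audit these agree with the observed values.

The orientations of the unequal pairs are independent fair coins. Hence $A$ starts with $t_r$ rounds left with probability $2^{-r}$ for $r\le\kappa$, and the audit has probability $2^{-\kappa}$. The conditional expected charge is
$$
\mathbb E_XG(y,y',X)+\sum_{r\le\kappa}2^{-r}\,\mathbb E\,\Pi_{t_r}(X).
$$
The sum over $r$ accounts for the part of (9) with $y\ne y'$. By (8), the term in $G$ and the charge made when $y=y'$ together have expectation $\mathbb P(y=y')\,\mathbb E\,\Pi_{t_0}(X)$. This proves (9).

*Additional regret.* Ad $j$ is selected with probability at most $2g_j$, and its pairs then take at most $2/g_j$ rounds in expectation. So the pairs cost at most $4k$ in total. The probability of an audit is at most
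$$
2^{-h}+\sum_j2g_j(1-g_j)^H\le\frac1T+\frac{2k}{H+1}\le\frac{1+8k}{T}.
$$
Together with the first $2k$ rounds, the regret exceeds that of $A$ by at most $14k+1$. ∎

## C Necessity of the Tradeoff

**Proof of Theorem 4.** Fix $j\ge2$. For $|x|\le1/4$, let $\mu^x$ be the given vector of click rates with $\mu_j$ changed to $\frac12+x$. All agents other than $1$ bid $1$. Since $k\ge3$, the best competitor of agent $1$ has value $\theta=\frac12+\max\{x,0\}$. Let $F(x)=\mathbb E_{\mu^x}P_1/T$ at $b_1=1$.

*The expected payment has a kink.* Let $a(u)=c_1(u,b_{-1})/T$. As $\mu_1=1$, this is the expected fraction of rounds given to agent $1$ at bid $u$. The regret bound gives
$$
(\theta-u)\,a(u)\le\tau\quad\text{for }u<\theta,\qquad (u-\theta)\,(1-a(u))\le\tau\quad\text{for }u>\theta .
$$
By (1),
$$
F(x)-\theta=-(1-a(1))-\int_0^\theta a(u)\,du+\int_\theta^1(1-a(u))\,du .
$$
Here $0\le1-a(1)\le4\tau$. Each integral lies between $0$ and $\int_0^1\min\{1,\tau/s\}\,ds=\tau(1+\ln(1/\tau))$. Hence $|F(x)-\theta|\le\varepsilon$. Taking $x=8\varepsilon\le1/4$, we obtain
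$$
F(x)+F(-x)-2F(0)\ge x-4\varepsilon=4\varepsilon. \tag{10}
$$

*A kink requires samples.* Suppose that ad $j$ is displayed $N_j$ times and clicked $C_j$ times. Consider the whole history, including any coins of the mechanism. Its likelihood ratio under $\mu^{\pm x}$ with respect to $\mu^0$ is
$$
\Lambda_\pm=(1\pm2x)^{C_j}(1\mp2x)^{N_j-C_j}.
$$
Put $W=\Lambda_++\Lambda_--2$. Then $\mathbb E_{\mu^0}W=0$, and
$$
W\ge2\sqrt{\Lambda_+\Lambda_-}-2=2(1-4x^2)^{N_j/2}-2\ge-8x^2N_j .
$$
Therefore $\mathbb E_{\mu^0}|W|=2\,\mathbb E_{\mu^0}\max\{-W,0\}\le16x^2\,\mathbb E_{\mu^0}N_j$.

The left side of (10) equals $\mathbb E_{\mu^0}[WP_1]/T$. It follows that
$$
4\varepsilon\le16B\,(8\varepsilon)^2\,\mathbb E_{\mu^0}N_j,\qquad\text{that is,}\qquad\mathbb E_{\mu^0}N_j\ge\frac1{256B\varepsilon}.
$$
Each display of an ad $j\ge2$ has regret $\frac12$ under $\mu^0$. Summing over these $k-1$ ads proves the theorem. ∎
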